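\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Affine-Invariant Relative-Growth Taming for Nonsmooth and Ill-Conditioned Stochastic-Gradient Langevin Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

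\begin{abstract}
We show that the relative-growth principle behind RELTA-SGLD has an affine-invariant form, and that the taming it requires can be learned from stochastic gradients. A tamed Langevin recursion with an online matrix estimate finds the location and shape of the target. Its cost is polylogarithmic in the condition number and the initial distance. A second tamed recursion then samples with relative-entropy bias $O(\lambda^2)$ for weakly convex potentials under a logarithmic Sobolev inequality. The gradient may be discontinuous and may grow arbitrarily fast. It enters the bias only through its fourth moment under the target. The resulting complexity is $\widetilde O(\varepsilon^{-1})$ in total variation, $W_1$, $W_2$ and excess risk up to the Gibbs bias, with constants polynomial in affine invariants of the problem. Every log-concave target satisfies the relative-growth inequality. Hence every positive log-concave density can be sampled from noisy gradients alone, at a cost polynomial in the dimension, the whitened noise level, $1/\varepsilon$, and the logarithms of the conditioning and the initial distance.
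\end{abstract}

\section{Introduction}

Let $u$ be a learning objective on $\R^d$ that is accessible only through stochastic gradients. Stochastic gradient Langevin dynamics (SGLD) seeks a point of small excess risk by sampling the Gibbs law $\pi\propto e^{-U}$, where $U=\beta u$ \cite{WT,RRT}. Explicit steps can diverge when the gradient is superlinear \cite{HJK}. Tamed methods \cite{TULA,TUSLA} therefore divide an unbiased oracle $H$ for $\nabla U$ by a denominator:
\begin{equation}\label{eq:tamed}
\theta_{n+1}=\theta_n-\lambda\frac{H(\theta_n,Z_{n+1})}{D_\lambda(\theta_n)}+\sqrt{2\lambda}\,\xi_{n+1},
\qquad D_\lambda\ge1 .
\end{equation}

Our starting point is the RELTA scheme of Zhou and Chen \cite{RELTA}. They choose $D_\lambda$ by comparing the second moment $Q$ of the oracle with the inward drift $I$, and they prove first-order stationary accuracy in $W_1$ and $W_2$. Their model has a known radial leading term $\eta x|x|^{2r}$ and a $C^2$ mean drift. The user supplies a centre, the exponent $r$, a coefficient and a threshold. They close by asking for nonradial calibrations, and whether online estimates of the $Q/I$ balance can take over when parameter blocks need different amounts of stabilization.

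We address this question in a setting where the centre, the scales in all directions and the growth law are unknown. The stability hypothesis is essentially
\begin{equation}\label{eq:informal}
\sqrt{Q(x)}+|x|\ \lesssim\ I(x)+b
\end{equation}
in the coordinates that whiten $\pi$. The algorithm does not know these coordinates. Inequality \eqref{eq:informal} puts no upper bound on the growth of the gradient. It holds for the model of \cite{RELTA} and all its affine reparametrizations. It also holds for every log-concave target, with $b=13d$.

There are three main results. Theorem~\ref{thm:pilot} shows that a matrix-valued version of \eqref{eq:tamed} finds the unknown coordinates up to polynomial factors, without any convexity. Theorem~\ref{thm:second} shows that a randomized scalar version has relative-entropy bias $O(d^2G^4\lambda^2)$, where $G$ is essentially the $L^4(\pi)$ norm of the gradient. Theorem~\ref{thm:main} combines the two. For weakly convex log-Sobolev targets it reaches $\KL\le\varepsilon^2$ with
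\[
\widetilde O\bigl(\operatorname{poly}(d,b)\,L^3+dG^2\varepsilon^{-1}\bigr)
\]
oracle calls. Here $L$ is the logarithm of the initial mismatch in location and scale, and polynomial factors in the remaining affine invariants are suppressed.

For tamed schemes, $\widetilde O(\varepsilon^{-1})$ complexity is known under local smoothness and polynomial growth \cite{RELTA,LN}. First-order $W_2$ bias of SGLD under a fourth noise moment is known for smooth strongly convex potentials \cite{PW}. For potentials that are at once nonsmooth, nonconvex and superlinear, the best bound we know is that of Lytras, Makras and Sabanis \cite{LMS}. It uses exact subgradients and gives order $\lambda^{1/4}$ in $W_2$, with a constant of order $d^{p/2}$ for growth exponent $p$. In their setting our scheme has order $\lambda$, and no growth exponent appears.

Adaptive scalar step sizes are analysed in \cite{SN,RLJ}, and learned preconditioners in \cite{HMN,HL}. In particular, \cite{HL} obtains logarithmic dependence on the condition number for log-concave targets that are amenable to linear preconditioning. Given exact function values, all log-concave densities can be sampled in polynomial time, and with better dependence on $\varepsilon$ than ours \cite{LV}. We know of no earlier condition-number-free guarantee that uses only noisy gradients of unrestricted growth and covers nonconvex targets.

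Several ingredients are borrowed.
\begin{itemize}
\item The matrix recursion is a tamed relative of preconditioned SGLD \cite{pSGLD}. Its analysis uses ideas from space dilation and ellipsoid rounding \cite{Shor,GLS} and from the online Newton step \cite{HAK}.
\item Inequalities like \eqref{eq:informal} appear in C\'epa's work on monotone operators \cite{Cepa}. Keeping the denominator independent of the sample in the numerator follows \cite{ZC}.
\item Random evaluation times and random output indices are familiar from \cite{SL,GL}.
\item The entropy analysis builds on the variational inequality of \cite{DMM} and the transport arguments of \cite{OV,CE}.
\end{itemize}

\section{Model and the affine-invariant taming design}

\subsection{Stochastic-gradient model and assumptions}

Let $U:\R^d\to\R$, and let $\pi\propto e^{-U}$ have mean $\bar x$ and covariance $\Sigma$. Write $F(\nu)=\KL(\nu\,|\,\pi)$. The letters $c,C$ denote positive absolute constants. In coordinates with origin at $\bar x$, set
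\[
h(x)=\E H(x,Z),\qquad \zeta(x,Z)=H(x,Z)-h(x),\qquad I(x)=\ip{x}{h(x)} .
\]
Norms $\|\cdot\|_p$ are taken over $Z$, so that $Q=|h|^2+\|\zeta\|_2^2$.

\begin{assumption}[Geometry]\label{a:geo}
For some $\kappa\ge0$ and all $x,z$,
\begin{equation}\label{eq:wc}
\mathsf B(x,z):=U(z)-U(x)-\ip{h(x)}{z-x}\ \ge\ -\tfrac\kappa2|z-x|^2 .
\end{equation}
Moreover, either $\kappa=0$ (the \emph{convex case}), or there is $\alpha>0$ such that $F(\nu)\le\frac1{2\alpha}\int|\nabla\log\frac{\dd\nu}{\dd\pi}|^2\dd\nu$ for all $\nu$ (the \emph{LSI case}). In the LSI case put $\chi=1+\kappa/\alpha$.
\end{assumption}

\begin{assumption}[Relative growth]\label{a:rg}
There are $\Gamma\ge1$ and $b\ge d$ such that, with $J=I+b$,
\[
|h(x)|+(1+|x|)\bigl(1+\|\zeta(x,Z)\|_2\bigr)\le\Gamma J(x),\qquad x\in\R^d .
\]
\end{assumption}

\begin{assumption}[Oracle size]\label{a:or}
There are $\sigma>0$ and $B\ge1$ such that $g(x):=\|\sigma+|H(x,Z)|\|_4$ satisfies
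\[
g(x)\le B(\sigma+|h(x)|),\qquad \Bigl\|\frac{g(x)}{\sigma+|H(x,Z)|}\Bigr\|_4\le B,\qquad x\in\R^d .
\]
\end{assumption}

Assumption~\ref{a:or} says that one sample indicates the size of the oracle. It holds with $B=6$ whenever
\begin{equation}\label{eq:noise}
|\zeta|\le\tfrac12|h|+Y,\qquad \|Y\|_4\le\sigma .
\end{equation}
Indeed, $g\le2\sigma+\frac32|h|\le2\sigma+3|H|+3Y$. We also put
\[
G=\sigma+\pi(|h|^4)^{1/4}\in(0,\infty].
\]
In the LSI case we use the Poincar\'e inequality and Talagrand's inequality $W_2^2(\nu,\pi)\le\frac2\alpha F(\nu)$, both of which follow from the LSI \cite{OV,BGL}.

A linear change of variables $x=Mx'$ replaces $H$ by $M^\top H$ and leaves $I$ unchanged. If $\|M\|,\|M^{-1}\|\le k$, direct substitution shows that the assumptions persist with
\begin{equation}\label{eq:frame}
(\kappa,\alpha^{-1},\Gamma,B)\mapsto k^2(\kappa,\alpha^{-1},\Gamma,B),\qquad(\sigma,G)\mapsto k(\sigma,G),\qquad b\mapsto b .
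\end{equation}
The \emph{whitened problem} is the one with $\bar x=0$ and $\Sigma=\Id$. Its constants do not change under affine reparametrization of the original problem.

\begin{lemma}[Relative growth of log-concave targets]\label{lem:lc}
If $\kappa=0$, then in whitened coordinates
\[
|h(x)|+|x|\le4\bigl(I(x)+12d\bigr).
\]
If also $\|\zeta\|_4\le\sigma$ there, Assumptions~\ref{a:geo}--\ref{a:or} hold with $\Gamma=4(1+\sigma)$, $b=13d$ and $B=6$.
\end{lemma}

\begin{proof}
Let $x_\star$ minimize $U$ and put $V=U-U(x_\star)$. Convexity and integration by parts give the standard bound $\pi(V)\le\int\ip{h(z)}{z-x_\star}\dd\pi=d$. Each one-dimensional marginal of $\pi$ has density at most $1$ and gives mass at least $1/e$ to $[0,\infty)$ \cite[Section~5]{LV}. Hence the set $\{z:\ip{h(x)}z\ge|h(x)|/4\}$ has mass at least $1/10$. Averaging $V(z)\ge V(x)+\ip{h(x)}z-I(x)$ over this set gives
\[
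|h(x)|/4+V(x)\le I(x)+10d .
\]

Next let $t=(2d+V(x))^{-1}$. The map $z\mapsto(1-t)z+tx$ has Jacobian at least $1/2$ and increases $V$ by at most $1$. It sends $\{\ip zx\ge0\}$ onto $\{\ip zx\ge t|x|^2\}$, so the latter set has mass at least $1/(2e^2)$. Chebyshev's inequality gives $t|x|\le4$, that is, $|x|/4\le2d+V(x)$. Adding the two bounds proves the inequality. The last claim follows from it and \eqref{eq:noise}.
\end{proof}

The nonconvex models of \cite{RELTA} and \cite{LMS} are checked in Appendix~\ref{app:models}.

\subsection{Scalar taming and its costs}

A scalar denominator cannot repair poor conditioning. Take a centred Gaussian target with variances $1$ and $\Delta^{-1}$, use exact gradients, and start \eqref{eq:tamed} at the origin. The last noise increment must fit into the narrow direction, which forces $\lambda\lesssim\Delta^{-1}$. The second moment in the wide direction is then at most $2n\lambda$ after $n$ steps. So order $\Delta$ steps are needed for every choice of $D_\lambda\ge1$.

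There is also an analytical cost. Comparison with the diffusion, as in \cite{RELTA,LMS}, uses moments of the gradient along the chain. The growth exponent then enters the constants, and the order depends on the regularity of the drift. We remove the first cost with a pilot recursion and the second with a randomized sampling recursion.

\subsection{The pilot and the sampling run}

The \emph{pilot} carries a positive definite matrix $P_n$. For a rate $a>0$ and a batch size $m$, it is
\begin{equation}\label{eq:pilot}
\begin{aligned}
X_n&=\theta_n+\sqrt2\,P_n^{-1/2}\xi_n, &
\bar H_n&=\frac1m\sum_{j=1}^mH(X_n,Z_{n,j}),\\
D_n&=\sqrt{1+\bar H_n^\top P_n^{-1}\bar H_n/d}, &
f_n&=\bar H_n/D_n,\\
\theta_{n+1}&=X_n-(P_n+af_nf_n^\top)^{-1}f_n,\qquad &
P_{n+1}&=\Bigl(1-\frac a{1000}\Bigr)(P_n+af_nf_n^\top).
\end{aligned}
\end{equation}
Thus $P_n$ is, up to a constant factor, a running average of the tamed matrix version of $Q$. The pilot uses no centre, exponent or threshold. Its law is equivariant under affine maps.

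A \emph{run} has a step size $\lambda$, a horizon $T\ge\lambda$ and a start $\theta_0\sim\mu_0\in\mathcal P_2(\R^d)$. Let $E_n$ be standard exponential, $\xi_n,\xi_n'$ standard Gaussian, and $Z_n,Z_n'$ copies of $Z$, all independent. Set
\begin{equation}\label{eq:run}
\begin{aligned}
X_n&=\theta_n+\sqrt{2\lambda E_n}\,\xi_n, &
\hat g_n&=\sigma+|H(X_n,Z_n')|,\\
\gamma_n&=\lambda\big/\sqrt{1+\lambda\hat g_n^2/d}, &
v_n&=-\gamma_nH(X_n,Z_n),\\
w_n&=v_n+|v_n|\,\mathbf 1_{\{d|v_n|^2\le\lambda\}}\,\xi_n',\qquad &
\theta_{n+1}&=X_n+w_n .
\end{aligned}
\end{equation}
After computing $\gamma_n$, the run stops with probability $\gamma_n/(T+\gamma_n)$ and returns $X_n$. Let $\tau$ be the stopping index and $\mu$ the law of $X_\tau$ on $\{\tau<\infty\}$.

Each randomization has one purpose. The independent sample $Z_n'$ keeps the gradient noise centred. The term in $\xi_n'$ prevents a discontinuous oracle from concentrating mass on a small set. The exponential variance gives an exact identity for smooth $\phi$ with bounded Hessian:
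\begin{equation}\label{eq:laplace}
\E[\phi(X_n)\mid\theta_n]=\frac1\lambda\int_0^\infty e^{-s/\lambda}e^{s\Delta}\phi(\theta_n)\,\dd s=\phi(\theta_n)+\lambda\,\E[\Delta\phi(X_n)\mid\theta_n].
\end{equation}
The stopping rule makes $\mu$ an occupation measure. For $f\ge0$ we have $\E[\gamma_nf(X_n);n<\tau]=T\,\E[f(X_n);\tau=n]$, and therefore
\begin{equation}\label{eq:occ}
\E\sum_{n<\tau}\gamma_nf(X_n)=T\mu(f),\qquad \E\sum_{n\le\tau}\gamma_nf(X_n)\le2T\mu(f).
\end{equation}
The same relations hold with the sums restricted to $n<N$ and $\mu$ replaced by $\mu^N=\PP(X_\tau\in\cdot\,,\ \tau<N)$.

\section{Relative-growth stability theory}

This section does not use Assumption~\ref{a:geo}. We first show that the pilot finds the whitened coordinates. We then show that a run terminates, and we bound the size of its updates.

\subsection{Online calibration from the matrix $Q/I$ balance}

Let $L\ge\log(2\Gamma b)$ be any number such that, in the coordinates given to the algorithm,
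\begin{equation}\label{eq:L}
|\theta_0-\bar x|^2+\tr\Sigma\le e^L,\qquad \Sigma\succeq e^{-L}\Id .
\end{equation}
For a large absolute constant $C_0$, set
\[
N=\lceil C_0\Gamma^2dbL^2\rceil,\quad R=\sqrt{1000\,dbN},\quad a=\frac1{6\Gamma R},\quad m=\Bigl\lceil\frac{12\Gamma^2R}b\Bigr\rceil,\quad P_0=e^{-L}\Id .
\]

\begin{theorem}[Online calibration]\label{thm:pilot}
Suppose that the whitened problem satisfies Assumption~\ref{a:rg}. Let $n$ be an independent uniform index in $\{0,\dots,N-1\}$. With probability at least $0.9$,
\[
|\Sigma^{-1/2}(X_n-\bar x)|\le C\Gamma b,\qquad
(C\Gamma b)^{-2}\,\Sigma^{-1}\preceq P_n\preceq d\,(C\Gamma b)^2\,\Sigma^{-1}.
\]
The pilot makes $O(\Gamma^5d^2bL^3)$ oracle calls. For exact gradients $m=1$ suffices, and it makes $O(\Gamma^2dbL^2)$ calls.
\end{theorem}

\begin{proof}
By equivariance we work in whitened coordinates. There \eqref{eq:L} gives $\theta_0^\top P_0\theta_0+\tr P_0\le1$ and $\log\det P_0\ge-2dL$. For large $C_0$,
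\begin{equation}\label{eq:par}
R\ge100b,\qquad ad\le1,\qquad aN\ge1000\bigl(2L+\log(1000bN)\bigr).
\end{equation}

\emph{The one-step balance.} Define
\[
V_n=X_n^\top P_nX_n+\tr P_n,\qquad z_n^2=\ip{f_n}{X_n}^2+|f_n|^2,\qquad S=\min\{n:V_n>1000bN\}.
\]
Taming gives $f_n^\top P_n^{-1}f_n=d(1-D_n^{-2})\le d$. By Cauchy--Schwarz, $z_n^2\le dV_n$, so $z_n\le R$ for $n<S$. With $\widetilde P=P_n+af_nf_n^\top$, expanding the square gives
\[
\theta_{n+1}^\top\widetilde P\theta_{n+1}+\tr\widetilde P=V_n-2\ip{f_n}{X_n}+az_n^2+f_n^\top\widetilde P^{-1}f_n .
\]
The last term is at most $d$. Passing from $\widetilde P$ to $P_{n+1}$ decreases the left side, and the next Gaussian increment adds $2d$ in mean.

Write $J_n=J(X_n)$, and call step $n$ \emph{good} if $|\bar H_n-h(X_n)|(1+|X_n|)\le J_n/2$. By Assumption~\ref{a:rg} and Chebyshev's inequality, a step is bad with conditional probability at most $4\Gamma^2/m\le b/(3R)$. With exact gradients every step is good. At a good step with $n<S$,
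\[
-2\ip{f_n}{X_n}\le-\frac{J_n}{D_n}+2b,\qquad z_n\le\frac{3\Gamma J_n}{D_n}+b,\qquad az_n^2\le\frac{z_n}{6\Gamma}\le\frac{J_n}{2D_n}+b .
\]
So the inward drift pays for the change of metric. At a bad step with $n<S$ we have $-2\ip{f_n}{X_n}+az_n^2\le3R$.

Put $Y_n=\mathbf 1_{\{n\text{ good}\}}J_n/D_n$. On $\{n<S\}$, the conditional mean of $V_{n+1}-V_n+Y_n/2$ is at most $3d+3b+b\le7b$. Since $\E V_0\le3b$,
\begin{equation}\label{eq:pilot-bal}
\E V_{N\wedge S}+\tfrac12\E\sum_{n<N\wedge S}Y_n\le10bN .
\end{equation}
In particular $\PP(S\le N)\le0.01$, and $\E\sum_{n<N\wedge S}z_n\le62\Gamma bN$.

\emph{Strong taming is rare.} By the matrix determinant lemma and $ad\le1$,
\[
\log\det P_{n+1}-\log\det P_n\ge\frac{ad}2(1-D_n^{-2})-\frac{ad}{500}.
\]
On $\{S>N\}$ we have $\log\det P_N\le d\log(1000bN)$. Summing and using \eqref{eq:par} gives $N^{-1}\sum_{n<N}(1-D_n^{-2})\le0.006$. On this event, $D_n>2$ for at most a fraction $0.008$ of the indices.

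\emph{The upper bound on $P_n$.} Let $s_n=\sqrt{\tr P_n}$. Since $|f_n|\le\sqrt d\,s_n$ and $|f_n|\le z_n$,
\[
s_{n+1}\le\Bigl(1-\frac a{2000}\Bigr)s_n+\frac{a|f_n|^2}{2s_n}\le\Bigl(1-\frac a{2000}\Bigr)s_n+\frac{a\sqrt d}2z_n .
\]
Summing, and using $s_0\le1\le aN$, gives $\E\sum_{n<N\wedge S}s_n\le C\sqrt d\,\Gamma bN$.

\emph{The uniform index.} Each of the following events has probability at most $0.01$:
\begin{gather*}
\{S\le N\},\qquad\{n\text{ is bad}\},\qquad\{S>N,\ D_n>2\},\qquad\{S>N,\ Y_n>2000b\},\\
\{S>N,\ s_n>100C\sqrt d\,\Gamma b\},\qquad\{|X_n|<0.01\|P_n^{-1}\|^{1/2}\}.
\end{gather*}
The fourth and fifth bounds are Markov's inequality. The sixth holds because, given the past, $X_n$ has a Gaussian coordinate of variance $2\|P_n^{-1}\|$. Outside these events $|X_n|\le\Gamma J_n\le4000\Gamma b$, and $\|P_n^{-1}\|^{1/2}\le100|X_n|$, and $\|P_n\|\le s_n^2$. This proves the claim.
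\end{proof}

\begin{remark}[Unknown scales of parameter blocks]\label{rem:diag}
Suppose that $(1+|x|)(1+|h|+\|\zeta\|_2)\le\Gamma J$ holds after an unknown \emph{diagonal} rescaling $\Sigma^{1/2}$. This is the case for any blockwise rescaling of the model of \cite{RELTA}. Then $f_nf_n^\top$ may be replaced by its diagonal in \eqref{eq:pilot}, and the matrix operations cost $O(d)$ per step. The same proof applies with $z_n^2=\sum_if_{n,i}^2(1+X_{n,i}^2)$.
\end{remark}

\subsection{Stability of a sampling run}

Write $\E_x$ for expectation over one step of \eqref{eq:run} given $X_n=x$, and drop the index $n$. Put $\bar\gamma=\E_x\gamma$ and $y=y(x)=\sqrt{d\lambda}\,g(x)$.

\begin{lemma}[One-step moments]\label{lem:one}
Under Assumption~\ref{a:or},
\[
d(\lambda-\bar\gamma)\le\bar\gamma y,\qquad \E_x|v|^2\le2B^2d(\lambda-\bar\gamma),\qquad \E_x|w|^2\le3B^2\bar\gamma y .
\]
\end{lemma}

\begin{proof}
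We have $\gamma\ge\lambda/(1+\sqrt{\lambda/d}\,\hat g)$. Jensen's inequality gives $\bar\gamma\ge\lambda/(1+y/d)$, which is the first bound.

The quantity $(\gamma\hat g)^2=d(\lambda^2-\gamma^2)/\lambda\le2d(\lambda-\gamma)$ increases with $\hat g$, while $(g/\hat g)^2$ decreases. These two variables are therefore negatively correlated, and
\[
\E_x|v|^2\le\E_x\bigl[(g/\hat g)^2(\gamma\hat g)^2\bigr]\le B^2\,\E_x(\gamma\hat g)^2\le2B^2d(\lambda-\bar\gamma).
\]
Finally, $\E_x|w|^2\le\E_x|v|^2+\sqrt{d\lambda}\,\E_x|v|$ and $\E_x|v|\le\bar\gamma g$.
\end{proof}

The total defect of a run adds its quadratic Euler terms to the diffusion time not matched by drift:
\[
\mathcal D=\frac12\sum_{n<\tau}|w_n|^2+d\sum_{n\le\tau}(\lambda-\gamma_n)+d\gamma_\tau\mathbf 1_{\{\tau<\infty\}} .
\]
From now on we write $m_2=\mu_0(|x|^2)$ and impose the step restriction
\begin{equation}\label{eq:step}
\varrho:=B^3(\Gamma b+\sigma)\sqrt{d\lambda}\le\tfrac1{48}.
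\end{equation}

\begin{proposition}[Termination and total defect]\label{prop:stab}
Under Assumptions~\ref{a:rg}--\ref{a:or} and \eqref{eq:step}, the run stops almost surely, $\mu\in\mathcal P_2$ and $\mu(J)<\infty$. Moreover,
\[
\E\mathcal D\le30\varrho\,(T+m_2/b)+d\lambda,\qquad \lambda\,\E(\tau+1)\le3T+m_2/b .
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:one}, $\E_x|w|^2\le2B^2d\lambda+\lambda$, so all iterates are square integrable. Let $\mathcal D^N$ collect the terms of $\mathcal D$ with index below $N$. Telescoping $|x|^2/2$ and using \eqref{eq:occ} gives
\begin{equation}\label{eq:quad}
\tfrac12\mu^N(|x|^2)+\tfrac12\E[|\theta_N|^2;\tau\ge N]-\tfrac12m_2=T\mu^N(d-I)+\E\mathcal D^N ,
\end{equation}
with all terms finite. Since $y\le B\sqrt{d\lambda}\,(\sigma+\Gamma J)$, Lemma~\ref{lem:one} and \eqref{eq:occ} yield
\[
\E\mathcal D^N\le6B^2T\mu^N(y)+d\lambda\le6\varrho T\bigl(1+\mu^N(J)/b\bigr)+d\lambda .
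\]
Substituting into \eqref{eq:quad} gives $T\mu^N(J)\le m_2+4bT$. Letting $N\to\infty$ bounds $\mu(J)$, $\E\mathcal D$ and $\mu(|x|^2)$. The bound on $\tau$ follows from $\lambda(\tau+1)\le\sum_{n<\tau}\gamma_n+\mathcal D/d$.
\end{proof}

\section{Entropy accuracy and finite-time learning risk}

Assumptions~\ref{a:geo}--\ref{a:or} and \eqref{eq:step} are in force for every run considered below. Put $W=W_2(\mu_0,\pi)$. Our goal in the LSI case is
\[
F(\mu)\le4\chi W^2/T+C\chi^9B^{12}d^2G^4\lambda^2 .
\]
The proof has three parts. We first repeat the balance \eqref{eq:quad} with a transport potential in place of $|x|^2/2$. The Monge--Amp\`ere equation then produces the entropy and a positive Hessian term. Next, that term absorbs the first-order part of the defect. Finally, we replace the remaining moments under $\mu$ by moments under $\pi$.

\subsection{The transport form of the $Q/I$ balance}

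The law $\mu$ has a positive density. Let $\nu$ be compactly supported with $F(\nu)<\infty$. There is a convex function $\Phi$ such that $\nabla\Phi$ transports $\mu$ optimally to $\nu$, and the densities satisfy
\begin{equation}\label{eq:MA}
\mu(x)=\nu(\nabla\Phi(x))\det\nabla^2\Phi(x)\quad\text{for almost every }x
\end{equation}
\cite[Theorem~4.4]{McCann}. Second derivatives are meant in the sense of Alexandrov. The function $\Phi$ is Lipschitz because $\nu$ has compact support.

Put $\phi=|x|^2/2-\Phi$, and let $A(x)\in[0,1]$ be the positive part of the largest eigenvalue of $\nabla^2\phi(x)$. Define
\begin{align*}
\mathcal R_n&=\bigl[\phi(X_n+w_n)-\phi(X_n)-\ip{\nabla\phi(X_n)}{w_n}\bigr]_+\le\tfrac12|w_n|^2,\\
\mathcal D_\nu&=\sum_{n<\tau}\mathcal R_n+d\sum_{n\le\tau}(\lambda-\gamma_n)A(X_n)+d\gamma_\tau A(X_\tau)\le\mathcal D .
\end{align*}
The error that remains after using the Hessian term is
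\begin{equation}\label{eq:E}
\mathcal E:=\sup_\nu\Bigl[\frac{\E\mathcal D_\nu}T-\frac12\mu(A^2)\Bigr]_+\le30\varrho\Bigl(1+\frac{m_2}{bT}\Bigr)+\frac{d\lambda}T ,
\end{equation}
where the inequality is Proposition~\ref{prop:stab}.

\begin{proposition}[Transport balance]\label{prop:evi}
For every compactly supported $\nu$ with $F(\nu)<\infty$,
\begin{equation}\label{eq:evi}
F(\mu)+\int\mathsf B(x,\nabla\Phi(x))\,\mu(\dd x)\le F(\nu)+\frac{W_2^2(\mu_0,\nu)}{2T}+\mathcal E .
\end{equation}
Consequently,
\begin{align}
F(\mu)&\le W^2/(2T)+\mathcal E&&\text{in the convex case},\label{eq:cvx}\\
F(\mu)&\le2\chi\,(W^2/T+\mathcal E)&&\text{in the LSI case with }T\ge4\chi/\alpha .\label{eq:lsi}
\end{align}
\end{proposition}

\begin{proof}
For the semiconcave function $\phi$, \eqref{eq:laplace} holds with ``$\le$'' in place of the last equality (Appendix~\ref{app:moll}). Given $X_n$, $\gamma_n$ and $n<\tau$, the mean of $w_n$ is $-\gamma_nh(X_n)$. Telescope $\phi$ as in \eqref{eq:quad}. On the diffusion time not matched by drift, use $\Delta\phi\le dA$. This gives
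\[
\mu^N(\phi)+\E[\phi(\theta_N);\tau\ge N]-\mu_0(\phi)\le T\mu^N\bigl(\Delta\phi-\ip h{\nabla\phi}\bigr)+\E\mathcal D_\nu .
\]
Here $\phi$ is bounded below, $\Delta\phi\le d$, and $|\ip h{\nabla\phi}|$ is bounded by a multiple of $J+b$. We may therefore let $N\to\infty$:
\begin{equation}\label{eq:weak}
T\mu\bigl(\ip h{\nabla\phi}-\Delta\phi\bigr)\le\mu_0(\phi)-\mu(\phi)+\E\mathcal D_\nu .
\end{equation}
Convexity of $\Phi$ gives $\phi(z)-\phi(x)\le\frac12|z-\nabla\Phi(x)|^2$. Couple $z\sim\mu_0$ optimally with $\nabla\Phi(x)\sim\nu$ to obtain $\mu_0(\phi)-\mu(\phi)\le\frac12W_2^2(\mu_0,\nu)$.

For $t<1$ we have $\log(1-t)\le-t-t_+^2/2$. Hence $\log\det\nabla^2\Phi\le-\Delta\phi-A^2/2$. By \eqref{eq:MA} and the definition of $\mathsf B$,
\[
\log\frac{\dd\mu}{\dd\pi}(x)-\log\frac{\dd\nu}{\dd\pi}(\nabla\Phi(x))+\mathsf B(x,\nabla\Phi(x))+\frac{A(x)^2}2\le\ip{h(x)}{\nabla\phi(x)}-\Delta\phi(x).
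\]
Each term on the left has a $\mu$-integrable negative part. Integrating and using \eqref{eq:weak} proves \eqref{eq:evi}.

Now use \eqref{eq:wc}, and approximate a general $\nu\in\mathcal P_2$ by its normalized restrictions to balls. We obtain
\begin{equation}\label{eq:evi2}
F(\mu)\le F(\nu)+\frac\kappa2W_2^2(\mu,\nu)+\frac{W_2^2(\mu_0,\nu)}{2T}+\mathcal E .
\end{equation}
Taking $\nu=\pi$ shows that $F(\mu)<\infty$ and gives \eqref{eq:cvx}. In the LSI case, Appendix~\ref{app:flow} provides $\nu$ with
\begin{equation}\label{eq:comp}
F(\nu)+\tfrac\kappa2W_2^2(\mu,\nu)\le(1-\chi^{-1})F(\mu).
\end{equation}
Talagrand's inequality gives $W_2^2(\mu_0,\nu)\le2W^2+4F(\mu)/\alpha$. Thus $F(\mu)/\chi\le W^2/T+2F(\mu)/(\alpha T)+\mathcal E$, which implies \eqref{eq:lsi}.
\end{proof}

Together with \eqref{eq:E}, this already gives a polynomial error bound, even when $G=\infty$. The next two subsections improve its order from $\lambda^{1/2}$ to $\lambda^2$.

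\subsection{Absorbing the first-order defect}

Let $\psi(s)=\min\{s^4,s\}$. Note that $\psi(ts)\le t\psi(s)$ for $0\le t\le1$.

\begin{lemma}[Second-order defect]\label{lem:defect}
We have $\mathcal E\le CB^2\mu(\psi(y))+d^2\lambda^2/T^2$.
\end{lemma}

\begin{proof}
Fix $\nu$. The remainder $\mathcal R_n$ involves $A$ along the gradient step, whereas the Hessian term controls $A$ at $X_n$. A maximal inequality connects the two.

Let $\mathsf P_s=e^{s\Delta}$, and let $k$ be the law of $X_n$ given $\theta_n$. By \eqref{eq:laplace}, $k\mathsf P_s\le e^{s/\lambda}k$. Hence $e^{-s/\lambda}\mathsf P_s$ is a strongly continuous semigroup on $L^1(k)$ that contracts both $L^1(k)$ and $L^\infty(k)$. For such semigroups, the supremum of the time averages is bounded on $L^p$ for $p>1$, with a constant depending only on $p$ \cite[Theorem~VIII.7.7]{DS}. Apply this with $p=4/3$ to $A^{3/2}$. The function
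\[
A_*=\Bigl(\sup_{0<s\le\lambda}\frac1s\int_0^s\mathsf P_tA^{3/2}\,\dd t\Bigr)^{2/3}
\quad\text{then satisfies}\quad k(A_*^2)\le C_1k(A^2),
\]
where $C_1$ is absolute.

Condition on $X_n=x$ and on $v$. Suppose first that $0<d|v|^2\le\lambda$, and put $\omega=v/|v|$ and $s=|v|^2/2$. Taylor's formula (Appendix~\ref{app:moll}), a Gaussian shift and H\"older's inequality give
\begin{align*}
\E_{\xi'}\mathcal R&\le|v|^2\int_0^1\E\bigl[|\omega+\xi'|^2A(x+t|v|(\omega+\xi'))\bigr]\dd t\\
&=|v|^2\int_0^1\E\bigl[e^{\ip\omega{\xi'}-1/2}|\xi'|^2A(x+t|v|\xi')\bigr]\dd t
\le Cd|v|^2\Bigl(\int_0^1\mathsf P_{t^2s}A^{3/2}(x)\,\dd t\Bigr)^{2/3}.
\end{align*}
For uniform $t$, the variable $t^2s$ has a decreasing density on $(0,s)$. Its law is therefore a mixture of uniform laws on intervals $(0,s')$ with $s'\le s$. Hence $\E_{\xi'}\mathcal R\le Cd|v|^2A_*(x)$. If instead $d|v|^2>\lambda$, then $\mathcal R\le|v|^2/2\le d|v|^4/\lambda$. In both cases, Young's inequality gives
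\[
\E_{\xi'}\mathcal R\le\frac\lambda{16C_1}A_*(x)^2+C\min\Bigl\{\frac{d^2|v|^4}\lambda,\ \lambda+|v|^2\Bigr\}.
\]

The event $\{n\le\tau\}$ is determined before $X_n$ is drawn. In the expected sum over $n\le\tau$, the first term may thus be replaced by $\lambda A^2/16\le\gamma A^2/16+d(\lambda-\gamma)A$. Put $z=d(\lambda/\gamma-1)\le\lambda\hat g^2/2$. Then
\[
2d(\lambda-\gamma)A\le\frac\gamma{16}A^2+16\gamma\min\{z^2,z\},\qquad
d\,\E[\gamma_\tau A(X_\tau)]\le\frac T4\mu(A^2)+\frac{d^2\lambda^2}T .
\]
By \eqref{eq:occ}, all terms containing $A^2$ add up to at most $\frac T2\mu(A^2)$.

It remains to bound the conditional mean of $\min\{d^2|v|^4/\lambda,\lambda+|v|^2\}+\gamma\min\{z^2,z\}$. If $y\le1$, use the first entry of each minimum. The mean is at most $2d^2\lambda^3g^4=2\lambda y^4\le4\bar\gamma y^4$. If $y>1$, use the second entries. By Lemma~\ref{lem:one} the mean is at most $5B^2\bar\gamma y$. Summing with \eqref{eq:occ} proves the claim, uniformly in $\nu$.
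\end{proof}

\subsection{From moments of the chain to moments of the target}

The term $\mu(\psi(y))$ involves the gradient at points where $\pi$ has almost no mass. We control it by transporting $\mu$ to points that keep a fixed distance from every steep wall of $U$. A large gradient then makes the term $\mathsf B$ in \eqref{eq:evi} large.

\begin{lemma}[Most points have a margin]\label{lem:margin}
Let $\kappa d\rho^2\le1/20$, and let $\mathcal G$ be the set of $z$ such that $U(z+p)\le U(z)+2$ whenever $|p|\le\rho$. Then $\pi(\mathcal G^c)\le30e\,\rho^4\pi(|h|^4)$.
\end{lemma}

\begin{proof}
Let $z\notin\mathcal G$, and choose $p$ violating the condition. For a standard Gaussian $\xi$, \eqref{eq:wc} gives
\[
U(z+\rho\xi)\ge U(z)+2+\ip{h(z+p)}{\rho\xi-p}-\tfrac\kappa2|\rho\xi-p|^2 .
\]
The inner product is nonnegative with probability at least $\PP(\xi_1\ge1)>0.15$. The quadratic term has mean at most $\kappa d\rho^2\le0.05$. Hence $U(z+\rho\xi)\ge U(z)+1$ with probability at least $1/10$.

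Now fix a vector $q$ and put $f(t)=U(z+tq)$. This function is locally Lipschitz, and $f'(t)=\ip{h(z+tq)}q$ for almost every $t$. Suppose that $f(1)\ge f(0)+1$, and let $t_*$ be the first time at which $f=f(0)+1$. H\"older's inequality gives $\int_0^{t_*}(f')^4\ge1$. Therefore
\[
e^{-f(0)}\le e\int_0^1f'(t)^4e^{-f(t)}\,\dd t .
\]
Integration in $z$ yields $\pi\{z:U(z+q)\ge U(z)+1\}\le e\,\pi(\ip hq^4)$. Take $q=\rho\xi$ and average over $\xi$.
\end{proof}

In the LSI case with $G<\infty$, integration by parts and the Poincar\'e inequality give $d=\pi(I)\le G\sqrt{d/\alpha}$. That is,
\begin{equation}\label{eq:dG}
\alpha d\le G^2 .
\end{equation}

\begin{lemma}[Control by the Gibbs moment]\label{lem:gibbs}
In the LSI case, let $T\ge4\chi/\alpha$ and $\chi\rho^2G^2\le c$. Then
\[
\mu\bigl(\psi(\rho\sigma+\rho|h|)\bigr)\le C\chi^2\bigl(\rho^4G^4+W^2/T+\mathcal E\bigr).
\]
\end{lemma}

\begin{proof}
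By \eqref{eq:dG}, $\kappa d\rho^2\le\chi\rho^2G^2$, so Lemma~\ref{lem:margin} applies. Let $\nu$ be $\pi$ conditioned on the intersection of $\mathcal G$ with a large ball. Then $F(\nu)\le C\rho^4G^4$.

For $z\in\mathcal G$, apply \eqref{eq:wc} to the pairs $(x,z)$ and $(x,z+\rho h(x)/|h(x)|)$. This gives
\[
\mathsf B(x,z)\ge(\rho|h(x)|-3)_+-\kappa|z-x|^2 .
\]
Insert this in \eqref{eq:evi} and use Talagrand's inequality:
\[
\mu\bigl((\rho|h|-3)_+\bigr)\le F(\nu)+\kappa W_2^2(\mu,\nu)+\frac{W_2^2(\mu_0,\nu)}{2T}+\mathcal E
\le C\chi\bigl(F(\mu)+F(\nu)\bigr)+\frac{W^2}T+\mathcal E .
\]
For the bounded function $f=\min\{\rho^4|h|^4,1\}$, the entropy inequality gives
\[
\mu(f)\le F(\mu)+\log\pi(e^f)\le F(\mu)+2\rho^4G^4 .
\]
Since $\rho\sigma\le1$, we have $\psi(\rho\sigma+\rho|h|)\le C\bigl(\rho^4\sigma^4+f+(\rho|h|-3)_+\bigr)$. Bounding $F(\mu)$ by \eqref{eq:lsi} completes the proof.
\end{proof}

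\subsection{Second-order entropy accuracy}

\begin{theorem}[Second-order bias without smoothness or growth bounds]\label{thm:second}
In the LSI case, suppose that \eqref{eq:step} holds and $\chi^5B^6dG^2\lambda\le c$. Every run with $T\ge4\chi/\alpha$ satisfies
\begin{equation}\label{eq:second}
F(\mu)\le\frac{4\chi W^2}T+C\chi^9B^{12}d^2G^4\lambda^2 .
\end{equation}
Let $\mu_k$ be the output law of $k$ consecutive runs with $T=16\chi/\alpha$, each started at the output of the previous one. Then
\begin{equation}\label{eq:restart}
F(\mu_k)\le2^{-k}\alpha W^2+C\chi^9B^{12}d^2G^4\lambda^2 ,
\end{equation}
and the expected number of steps is at most $C(k\chi/\alpha+W^2/b)/\lambda$.
\end{theorem}

\begin{proof}
Set $\rho=M\chi^2B^3\sqrt{d\lambda}$, with an absolute constant $M\ge1$. Since $y\le B\sqrt{d\lambda}\,(\sigma+|h|)$,
\[
B^2\psi(y)\le(M\chi^2)^{-1}\psi(\rho\sigma+\rho|h|).
\]
By \eqref{eq:dG}, $d/T\le G^2$. Lemmas~\ref{lem:defect} and \ref{lem:gibbs} now give
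\[
\mathcal E\le\frac CM\Bigl(\rho^4G^4+\frac{W^2}T+\mathcal E\Bigr)+G^4\lambda^2 .
\]
Choose $M=2C$, and then choose $c$ so that Lemma~\ref{lem:gibbs} applies. Since $\mathcal E$ is finite by \eqref{eq:E}, it can be absorbed. Thus $\mathcal E\le W^2/T+C\chi^8B^{12}d^2G^4\lambda^2$, and \eqref{eq:lsi} gives \eqref{eq:second}.

Let $\delta$ be the last term of \eqref{eq:second}. For $T=16\chi/\alpha$ we obtain $F(\mu_k)\le\frac\alpha4W_2^2(\mu_{k-1},\pi)+\delta$. For $k\ge2$ this is at most $\frac12F(\mu_{k-1})+\delta$, which proves \eqref{eq:restart}. It follows that $\mu_k(|x|^2)\le C(2^{-k}W^2+d/\alpha)$. Summing the bound of Proposition~\ref{prop:stab} over the runs gives the number of steps.
\end{proof}

Pinsker's and Talagrand's inequalities turn \eqref{eq:restart} into the long-run rates
\[
\boxed{\ \KL=O(\lambda^2),\qquad \mathrm{TV}=O(\lambda),\qquad W_1\le W_2=O(\lambda).\ }
\]
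The order in $\lambda$ cannot be improved for this scheme.

\begin{example}[Gaussian bias]
Take $U=|x|^2/2$, $H=x$, $\sigma=1$, $\mu_0=\pi$ and a fixed $T\ge4$. For fixed $\lambda$, the quantity $1+|X_n|$ is bounded by a multiple of $\gamma_n(1+|X_n|^2)$. By \eqref{eq:occ}, the increments of $|X_n|^2$ up to $\tau$ are then absolutely summable in mean. So the term in $\theta_N$ in \eqref{eq:quad} vanishes in the limit, and
\[
(T+\tfrac12)\bigl(\mu(|x|^2)-d\bigr)=\E\mathcal D\ge\tfrac T2\,\mu(\gamma|x|^2).
\]
As $\lambda\downarrow0$ we have $\mu\to\pi$ in total variation, so $\liminf\mu(\gamma|x|^2)/\lambda\ge d$. Hence $W_2(\mu,\pi)\ge c\sqrt d\,\lambda$ and $F(\mu)\ge cd\lambda^2$ for small $\lambda$.
\end{example}

\subsection{Affine-invariant complexity and learning risk}

We now combine the pilot with the sampling runs. All constants below refer to the whitened problem. The algorithm receives bounds on these constants and on $L$, but it does not receive $\bar x$ or $\Sigma$. The symbol $\mathfrak p$ denotes a quantity bounded by a universal polynomial in $d,\Gamma,b,B,\sigma$ and, in the LSI case, $\kappa$ and $\alpha^{-1}$.

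\begin{theorem}[Affine-invariant oracle complexity]\label{thm:main}
Suppose that the whitened problem satisfies Assumptions~\ref{a:geo}--\ref{a:or}. Let $L$ be as in \eqref{eq:L}, and let $\varepsilon,p\in(0,\frac12)$. There is a calibration procedure that makes at most $\mathfrak pL^3\log(1/p)$ oracle calls and succeeds with probability at least $1-p$. Conditionally on any successful calibration, sampling runs produce an output with law $\mu$ such that
\[
\KL(\mu\,|\,\pi)\le\varepsilon^2 .
\]
Their expected number of oracle calls is at most $\mathfrak p\,\varepsilon^{-6}$. In the LSI case with $G<\infty$, it is at most
\begin{equation}\label{eq:cost}
\Bigl(\frac{C\chi^6B^6\,dG^2}{\alpha\,\varepsilon}+\mathfrak p\Bigr)\log\frac d\varepsilon .
\end{equation}
\end{theorem}

\begin{proof}
\emph{One calibration attempt.} Run the pilot and let $(X,P)$ be its output. On the event of Theorem~\ref{thm:pilot}, the coordinates $P^{1/2}x$ differ from whitened coordinates by a map with distortion $k\le C\sqrt d\,\Gamma b$. By \eqref{eq:frame}, the assumptions hold there with constants bounded by $\mathfrak p$. The point $X$ lies within distance $\mathfrak p$ of the mean.

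For $Y\sim\pi$ in whitened coordinates, $\E(1+|Y|^2)^2\le\mathfrak p$. This follows from log-concavity or from the Poincar\'e inequality. Let $\mathsf S$ be the second-moment matrix of $(1,Y)\in\R^{d+1}$. By Chebyshev's inequality in Frobenius norm, there is $M\le\mathfrak p$ such that the empirical version $\widehat{\mathsf S}$ from $M$ exact samples satisfies
\begin{equation}\label{eq:S}
\tfrac12\mathsf S\preceq\widehat{\mathsf S}\preceq2\mathsf S
\end{equation}
with probability at least $0.95$.

Replace the exact samples by the outputs of $M$ independent runs from $X$ in the pilot coordinates. By \eqref{eq:E} and \eqref{eq:cvx} or \eqref{eq:lsi}, one can choose $T,\lambda^{-1}\le\mathfrak p$ so that each output has relative entropy at most $1/(200M)$. Their joint law is then within $0.05$ of $\pi^{\otimes M}$ in total variation. Abort the attempt if the runs exceed twenty times the bound on their expected length from Proposition~\ref{prop:stab}. An attempt makes at most $\mathfrak pL^3$ calls and achieves \eqref{eq:S} with probability at least $3/4$.

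\emph{Amplification.} We use the majority device of \cite{NY}. Make $\lceil C\log(1/p)\rceil$ independent attempts. Select a matrix that is within a factor $4$ of the results of more than half of them. By Hoeffding's inequality, a majority of attempts satisfy \eqref{eq:S} with probability at least $1-p$. In that case a selection exists, and it is within a factor $8$ of $\mathsf S$. Taking Schur complements, its mean $\hat x$ and covariance $\widehat\Sigma$ satisfy
\[
\Sigma/8\preceq\widehat\Sigma\preceq8\Sigma,\qquad|\Sigma^{-1/2}(\hat x-\bar x)|^2\le8 .
\]

\emph{Sampling.} Start from $\hat x$ in the coordinates $\widehat\Sigma^{-1/2}x$. By \eqref{eq:frame}, the constants change only by absolute factors, and $W^2,m_2\le Cd$. For the first bound, use one run with $T\le\mathfrak p\varepsilon^{-2}$ and $\lambda^{-1}\le\mathfrak p\varepsilon^{-4}$, chosen from \eqref{eq:E} and \eqref{eq:cvx} or \eqref{eq:lsi}. For \eqref{eq:cost}, apply Theorem~\ref{thm:second} with $\lceil C\log(d/\varepsilon)\rceil$ runs and
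\[
\lambda=c\min\Bigl\{\frac\varepsilon{\chi^5B^6dG^2},\ \frac1{B^6d(\Gamma b+\sigma)^2}\Bigr\},
\]
using $\alpha\le1$ for the whitened problem. Each step makes two oracle calls.
\end{proof}

\begin{corollary}[All log-concave targets]\label{cor:lc}
Let $U:\R^d\to\R$ be convex with $e^{-U}$ integrable. Let $H$ be an unbiased subgradient oracle with $\sup_x\|\Sigma^{1/2}\zeta(x,Z)\|_4\le\sigma$, and let $L\ge1$ satisfy \eqref{eq:L}. Then $\operatorname{poly}(d,\sigma,\varepsilon^{-1})\,L^3$ oracle calls suffice to sample $\pi$ within $\varepsilon$ in total variation. The polynomial is universal.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:lc} and Theorem~\ref{thm:main} with accuracy $\varepsilon/3$ and $p=\varepsilon/3$. Abort the final run after $3/\varepsilon$ times the bound on its expected length. Calibration failure, early termination and sampling error each contribute at most $\varepsilon/3$.
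\end{proof}

Some dependence on $L$ is unavoidable. For $U=|x-\bar x|$ on the line, an exact query returns only a sign. Once the internal randomness is fixed, $N$ queries allow at most $3^N$ outputs. Locating $\bar x$ in a range of length $e^{L/2}$ therefore needs $N\ge cL$.

\begin{corollary}[Finite-time excess risk]\label{cor:risk}
Let $U=\beta u$ satisfy the hypotheses of \eqref{eq:cost}, and suppose that $\int e^{-U/4}<\infty$. Conditionally on successful calibration,
\[
\mu(u)-\inf u\le\bigl(\pi(u)-\inf u\bigr)+C_U\varepsilon/\beta ,
\]
where $C_U$ is an affine invariant. This applies to the potential case of \cite{RELTA}, to the model of \cite{LMS}, and to all their affine reparametrizations.
\end{corollary}

\begin{proof}
The integrability condition gives $\log\pi(e^{t(U-\pi U)})\le C_U't^2$ for $0\le t\le1/2$. The entropy inequality with $t=\varepsilon$ yields $\mu(U)-\pi(U)\le F(\mu)/\varepsilon+C_U'\varepsilon$. The two models are checked in Appendix~\ref{app:models}.
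\end{proof}

\section{Discussion}

The comparison between oracle size and inward drift does more than set a denominator. With a moving quadratic form as Lyapunov function, it finds the coordinates in which taming should act. With a transport potential, it controls relative entropy. First-order accuracy then needs neither a polynomial growth law nor a continuous gradient, and poor scaling adds only a polylogarithmic cost.

The results have limits. They concern the recursions \eqref{eq:pilot} and \eqref{eq:run}, not the original RELTA update. The algorithm needs bounds on the affine invariants, although in Corollary~\ref{cor:lc} only the noise level is needed besides $L$. The degree of $\mathfrak p$ is large, and the powers of $d$ and $\chi$ have not been optimized. We count oracle calls in exact arithmetic and report no experiments. The accuracy theory requires a weakly convex mean objective. It allows discontinuous sample gradients, but it does not cover general empirical ReLU risks or non-gradient drifts.

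Two questions remain. One is whether the matrix can keep adapting during sampling without losing the second-order entropy bound. The other is whether the factor $d$ in \eqref{eq:cost} can be removed.

\appendix

\section{Details for the entropy analysis}

\subsection{Nonsmooth transport potentials}\label{app:moll}

Let $j_\delta$ be a smooth, radial, compactly supported mollifier, and put $\phi_\delta=\phi*j_\delta$. Since $\Phi$ is Lipschitz, $\phi_\delta\to\phi$ uniformly and each $\phi_\delta$ has a bounded Hessian. The singular part of the distributional Hessian of $\Phi$ is positive semidefinite. Therefore
\[
\nabla^2\phi_\delta\preceq(\nabla^2\phi)*j_\delta\preceq(A*j_\delta)\,\Id .
\]
In particular $\Delta\phi_\delta\le d$, and $\limsup_{\delta\to0}\Delta\phi_\delta\le\Delta\phi$ almost everywhere. The conditional law of $X_n$ has a density. Applying \eqref{eq:laplace} to $\phi_\delta$ and using Fatou's lemma gives
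\[
\E[\phi(X_n)\mid\theta_n]\le\phi(\theta_n)+\lambda\,\E[\Delta\phi(X_n)\mid\theta_n].
\]
This also shows that $\Delta\phi(X_n)$ is integrable.

Taylor's formula gives
\[
\bigl[\phi_\delta(x+w)-\phi_\delta(x)-\ip{\nabla\phi_\delta(x)}w\bigr]_+\le|w|^2\int_0^1(A*j_\delta)(x+tw)\,\dd t .
\]
At a point $x$ where $\Phi$ is differentiable, the left side converges to the corresponding expression for $\phi$. If $w$ is a nondegenerate Gaussian vector, Fatou's lemma and dominated convergence give $\E\mathcal R\le\int_0^1\E[|w|^2A(x+tw)]\,\dd t$. This is the bound used in Lemma~\ref{lem:defect}.

\subsection{The comparison measure in the LSI case}\label{app:flow}

We prove \eqref{eq:comp} by the argument of \cite{OV}. If $\kappa=0$ or $F(\mu)=0$, take $\nu=\pi$. Otherwise, let $(\nu_t)$ be the Wasserstein gradient flow of $F$ from $\mu$. It exists for weakly convex $U$, the map $t\mapsto F(\nu_t)$ is absolutely continuous, and for almost every $t$
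\[
-\frac{\dd}{\dd t}F(\nu_t)=|\nu_t'|^2=\int\Bigl|\nabla\log\frac{\dd\nu_t}{\dd\pi}\Bigr|^2\dd\nu_t ,
\]
where $|\nu_t'|$ is the metric speed \cite[Theorems~10.4.13, 11.2.1 and 11.2.8]{AGS}. The LSI implies $F(\nu_t)\downarrow0$ and $|\nu_t'|\le-\frac{\dd}{\dd t}\sqrt{2F(\nu_t)/\alpha}$.

Put $\vartheta=\kappa/(\kappa+\alpha)=1-\chi^{-1}$, and stop the flow when $F(\nu_t)=\vartheta^2F(\mu)$. Then $W_2^2(\mu,\nu_t)\le\frac2\alpha(1-\vartheta)^2F(\mu)$. Since $\vartheta^2+\frac\kappa\alpha(1-\vartheta)^2=\vartheta$, this proves \eqref{eq:comp}.

\section{Verification for the nonconvex models}\label{app:models}

By \eqref{eq:frame}, it suffices to check the assumptions in the original coordinates, with the inward drift taken about $\bar x$. Multiplication by $\beta$ does not affect the argument. In this appendix, constants may depend on the model.

\emph{The radial-leading model of \cite{RELTA}.} Here
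\[
H(x,Z)=\mathsf G(x,Z)+\eta x|x|^{2r},\qquad|\mathsf G(x,Z)|\le\mathcal K(Z)(1+|x|^q),\qquad q<2r+1,
\]
and $\mathcal K$ has moments of sufficiently high order. In the potential case, weak convexity and the LSI are established in \cite[Lemma~4.11 and its proof]{RELTA}. We have $\ip{x-\bar x}{h(x)}\ge\frac\eta2|x|^{2r+2}-C$. This dominates both $|h|$ and $(1+|x|)(1+\|\zeta\|_2)$, so Assumption~\ref{a:rg} holds.

With $k=(2r+1)/(2r+1-q)$, Young's inequality gives $|\zeta|\le\frac12|h|+C(1+\mathcal K^k)$. Thus \eqref{eq:noise} holds as soon as $\E\mathcal K^{4k}<\infty$.

\emph{The subgradient model of \cite{LMS}.} Here $\zeta=0$, the potential is weakly convex, $\pi$ satisfies an LSI, and $\ip x{h(x)}\ge m_0|x|^2-C$ for some $m_0>0$. In particular $U$ is bounded below. Applying \eqref{eq:wc} with $z=Rh(x)/|h(x)|$ gives, for every $R>0$,
\[
R|h(x)|\le\ip x{h(x)}+\kappa|x|^2+C_R\le(1+\kappa/m_0)\ip x{h(x)}+C_R' .
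\]
For large $R$ this implies $\ip{x-\bar x}{h(x)}\ge\frac12\ip x{h(x)}-C$, and Assumption~\ref{a:rg} follows. Assumption~\ref{a:or} is immediate.

In both models $U$ grows at least quadratically and $h$ at most polynomially. Hence $G<\infty$ and $\int e^{-U/4}<\infty$.

\end{document}
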